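# How Reliable Can the Spectral Independence Criterion Be? Sharp Error Bounds for Random FIR Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral Independence Criterion (SIC) infers which of two time series causes the other by comparing two spectral expressions. We determine its worst-case error in the model used to justify it: exact power spectra, no noise, and an FIR filter with $m$ real coefficients drawn from a rotation invariant prior. Over all input spectra the worst-case error is $(\sqrt{2/\pi}+o(1))(2\log m)^{-1/4}$. Over spectra whose peak is at most $\Lambda$ times their mean it is $\exp(-\frac{m}{4\Lambda}(\log\log\Lambda+O(1)))$, for large $\Lambda$ and $m\ge\Lambda\log\Lambda$. Both lower bounds hold for every decision rule that uses only the two expressions. In the same model, the trace method on growing windows, given the true convolution matrix, errs with probability $O(m2^{-m/2})$ for every input. Thus the two methods are not equivalent in the limit.

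## 1 Introduction

Suppose a hum is played in a reverberant hall, and we receive recordings of the source and of its echo without labels. The hall acts as a long linear filter that was chosen with no regard to the hum. This should be an ideal situation for the postulate of independence of cause and mechanism. Oscillatory brain activity passing from one area to another is a similar example. In both cases the power of the cause lies in a narrow band.

The thesis [1], whose main results appeared in [2], introduces SIC for pairs of this type. Its guarantee for FIR filters improves exponentially with the number $m$ of coefficients, but deteriorates with the ratio $\Lambda$ between the peak and the mean of the input spectrum. Our objective is to find out how far this guarantee can be improved, whether by a better analysis or by a better use of the two spectral expressions.

We work in the model of [1], with exact spectra, no noise and a rotation invariant prior on the real coefficients. Let $\mathcal R(m,\Lambda)$ be the worst-case error of the SIC algorithm over inputs with peak ratio at most $\Lambda$. Let $\mathcal R^*(m,\Lambda)$ be the smallest worst-case error among all rules based on the two expressions. We prove that

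$$\mathcal R^*(m,\infty)\sim\mathcal R(m,\infty)\sim\sqrt{2/\pi}\,(2\log m)^{-1/4}\qquad(m\to\infty),$$

and that, for large $\Lambda$ and $m\ge\Lambda\log\Lambda$, both $\mathcal R^*(m,\Lambda)$ and $\mathcal R(m,\Lambda)$ have the form

$$\exp\Big(-\frac m{4\Lambda}\big(\log\log\Lambda+O(1)\big)\Big).$$

So SIC is consistent uniformly over all input spectra, but at an extremely slow rate. No recalibration of its two statistics improves even the leading constant.

### 1.1 Outline

Section 2 collects notation and tools. Section 3 defines the decision problem, reviews earlier work and separates SIC from the trace method (Theorem 1). Section 4 proves the two formulas above (Theorems 2 and 3). Section 5 discusses their scope.

## 2 Basic Terminology and Preliminaries

### 2.1 Notation

Frequencies lie in $\mathbb R/\mathbb Z$, the integral over frequencies is $\langle\cdot\rangle$, and $\|\nu\|$ is the distance from $\nu$ to $\mathbb Z$. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. Throughout, $m$ is large. For $\mathbf b\in\mathbb R^m$ put

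$$f(\nu)=f_{\mathbf b}(\nu)=m^{-1/2}\sum_{k=0}^{m-1}b_ke^{-2\pi ik\nu}.$$

The spectral expressions below are scale invariant. A rotation invariant prior on nonzero $\mathbf b$ may therefore be replaced by the standard Gaussian law $\gamma$.

An *input spectrum* is a smooth, even, strictly positive function $S$ with $\langle S\rangle=1$. Its peak ratio is $\max S$. We write

$$N=\langle|f|^2\rangle=\frac{|\mathbf b|^2}m,\qquad Q=\langle S|f|^2\rangle,\qquad J=\langle|f|^{-2}\rangle,\qquad \rho=\frac QN,\qquad K=NJ .$$

Here $N$ is the energy of the filter, $Q$ the output power and $J$ the energy of the inverse filter.

We also use $\varphi_r(z)=(|z|^2+r^2)^{-1}$ and $J_r=\langle\varphi_r(f)\rangle$. Since $|\nabla\varphi_r|\le r^{-3}$, the function $J_r$ is $r^{-3}m^{-1/2}$-Lipschitz in $\mathbf b$.

### 2.2 Standard tools

**(T1) Bernstein's inequality.** We have $\|f'\|_\infty\le2\pi m\|f\|_\infty$. Hence $\|f\|_\infty$ is at most twice the maximum of $|f|$ over $16m$ equally spaced points.

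**(T2) Gaussian concentration** [3]. If $Z$ is an $L$-Lipschitz function of a centred Gaussian vector with covariance at most $I$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2L^2/2}$ for all real $\lambda$. Hence $\mathbb P(Z\le \mathbb EZ-u)\le e^{-u^2/2L^2}$. By Jensen's inequality, for any event $W$ of positive probability,
$$\mathbb E[Z\mid W]\le\mathbb EZ+L\sqrt{2\log(1/\mathbb P(W))}.$$

**(T3) Šidák's inequality** [4]. For centred jointly Gaussian variables, $\mathbb P(\bigcap_i\{|Z_i|\le u\})\ge\prod_i\mathbb P(|Z_i|\le u)$.

**(T4) Log-concave densities** [5]. A log-concave density on $\mathbb R^2$ with covariance $\Sigma$ is at most $C(\det\Sigma)^{-1/2}$. This applies to nondegenerate planar linear images of the uniform law on a cube.

**(T5) Lovász local lemma** [6, Theorems 1.1 and 2.1]. Let $\mathcal B_1,\dots,\mathcal B_m$ be events determined by independent variables. Suppose that each shares variables with at most $n$ of the events and has probability at most $\epsilon(1-\epsilon)^n$. Then the event $\mathcal A$ that none occurs has probability at least $(1-\epsilon)^m$. If $Y\ge0$ shares variables with at most $n$ of the events, then $\mathbb E[Y\mid\mathcal A]\le(1-\epsilon)^{-n}\mathbb EY$.

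### 2.3 Random transfer functions

Let $D(\nu)=\sin(\pi m\nu)/(m\sin\pi\nu)$, so that $|D(\nu)|\le1/(2m\|\nu\|)$. Under $\gamma$,
$$|\mathbb Ef(\nu)\overline{f(\nu')}|=|D(\nu-\nu')|,\qquad|\mathbb Ef(\nu)f(\nu')|=|D(\nu+\nu')|.$$
As a vector in $\mathbb R^2$, $f(\nu)$ therefore has principal variances $\frac12(1\pm|D(2\nu)|)$.

Put $\omega(\nu)=\min\{1,\,m\operatorname{dist}(\nu,\frac12\mathbb Z)\}$. The bound on $D$ and the identity $1-D(\nu)^2=2m^{-2}\sum_{j,k}\sin^2\pi(j-k)\nu$ give $1-|D(2\nu)|\ge c\,\omega(\nu)^2$. Hence $f(\nu)$ has density at most $C/\omega(\nu)$. When $\omega(\nu)=1$, both principal variances are at least $3/8$.

**Lemma 1.** *Suppose that for almost every $\nu$ in a measurable set $I$, the planar random vector $Z(\nu)$ has density at most $A/\omega(\nu)$, where $A\ge1$. For $0<r\le\frac12$ and $\ell=\log(1/r)$,*
$$\int_I\mathbb P(|Z(\nu)|\le r)\,d\nu\le CAr^2\Big(|I|+\frac\ell m\Big),\qquad\int_I\mathbb E\varphi_r(Z(\nu))\,d\nu\le CA\ell\Big(|I|+\frac\ell m\Big).$$

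*Proof.* A planar vector $Z$ with density at most $A'$ satisfies
$$\mathbb E\varphi_r(Z)\le\min\{r^{-2},\,1+\pi A'\log(1+r^{-2})\}.\tag{1}$$
So the two integrands are at most $CAr^2$ and $CA\ell$ times $\min\{r^{-2},1/\omega\}$, respectively. The integral of this minimum over $I$ is at most $|I|+C\ell/m$. ∎

**Lemma 2. (Small output power)** *Uniformly over input spectra, $\mathbb P(Q\le v)\le(1+o(1))\sqrt{2v/\pi}$ as $v\to0$. If $\max S\le\Lambda$ and $d=m/\Lambda$, then $\mathbb P(Q\le v)\le(ev)^{d/2}$.*

*Proof.* Diagonalize $Q=\sum_j\lambda_j\zeta_j^2$, with independent standard normal $\zeta_j$, $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum\lambda_j=1$. For $\theta>0$,
$$\mathbb P(Q\le v)\le e^{\theta v}\prod_j(1+2\theta\lambda_j)^{-1/2}.$$

If $\lambda_1\ge1-\sqrt v$, the first claim follows from $Q\ge\lambda_1\zeta_1^2$. Otherwise $\sum_{i<j}\lambda_i\lambda_j\ge\sqrt v/2$, and $\theta=1/v$ gives the smaller bound $2v^{3/4}$.

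If $S\le\Lambda$, then $\lambda_j\le1/d$. By concavity of the logarithm, the product is at most $(1+2\theta/d)^{-d/2}$. Take $\theta=d/(2v)$. ∎

We also need filters that are localized in frequency. Fix a smooth even function $0\le p\le1$ that equals $1$ on $[-\frac14,\frac14]$ and has compact support in $(-\frac12,\frac12)$. Put $\theta_k=(k-\frac{m-1}2)/m$. For $q(\theta)=p(\theta)$ or $q(\theta)=\theta p(\theta)$, eight summations by parts give
$$\Big|\frac1m\sum_kq(\theta_k)e^{-2\pi ik\nu}\Big|\le C(1+m\|\nu\|)^{-8}.\tag{2}$$

## 3 The Spectral Independence Criterion

### 3.1 Decision rules

Let $X$ be the cause, with $S_{xx}=S$ and $S_{yy}=|f|^2S$. The spectral expressions of [1] are
$$\Delta^\infty_{X\to Y}=\log\frac{\langle S_{yy}\rangle}{\langle S_{xx}\rangle\langle S_{yy}/S_{xx}\rangle}=\log\rho,\qquad\Delta^\infty_{Y\to X}=\log\frac{\langle S_{xx}\rangle}{\langle S_{yy}\rangle\langle S_{xx}/S_{yy}\rangle}=\log\frac1{\rho K}.$$
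Both are finite almost surely. The SIC algorithm selects the direction with the larger expression. Counting ties as errors, it errs exactly when $\rho^2K\le1$.

**Definition.** A *rule* is a measurable function $\psi:\mathbb R^2\to[0,1]$, possibly depending on $m$ and $\Lambda$. Given the two expressions, it declares the first series to be the cause with probability $\psi$. Its error at $S$ is the larger of
$$\mathbb E\big[1-\psi(\Delta^\infty_{X\to Y},\Delta^\infty_{Y\to X})\big]\quad\text{and}\quad\mathbb E\,\psi(\Delta^\infty_{Y\to X},\Delta^\infty_{X\to Y}).$$
Its worst-case error is the supremum over input spectra with $\max S\le\Lambda$. We denote this by $\mathcal R(m,\Lambda)$ for the SIC algorithm, and its infimum over all rules by $\mathcal R^*(m,\Lambda)$.

Let $\chi(\rho,K)$ be the sum of the two integrands. Exchanging the series replaces $\rho$ by $1/(\rho K)$ and preserves $K$. Thus every rule satisfies
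$$\text{error}\ge\tfrac12\mathbb E\chi(\rho,K),\qquad\chi\ge0,\qquad\chi(\rho,K)+\chi\big(\tfrac1{\rho K},K\big)=2.\tag{3}$$
This is the form in which we use Le Cam's two-point method.

### 3.2 Earlier work

The trace method is due to Janzing, Hoyer and Schölkopf [7]. Using it, [1, 2] show that $|\rho-1|\le2\varepsilon\Lambda$ outside an event of probability $e^{-cm\varepsilon^2}$. For a constant deviation of $\rho$, this is an exponent of order $m/\Lambda^2$. The sharper trace inequality of [8] gives the same order here, and standard bounds for Gaussian quadratic forms give $m/\Lambda$. All of these statements concern only the forward expression.

Besserve, Shajarisales, Janzing and Schölkopf [9] prove that $K\to\infty$ in probability. They deduce that the algorithm is consistent for each fixed spectrum, without a rate. Their stronger concentration statement is discussed in Remark 2. We know of no earlier lower bound on the error.

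Several ingredients have precedents.

- The minimum of $|f|$ has order $1/m$. Yakir and Zeitouni [10] found its limit law for complex Gaussian coefficients, and Cook and Nguyen [11] proved universality. We need only a crude bound, which we prove.
- Extremal small-ball probabilities such as the one in Lemma 2 are studied in [12].
- The matrix $\Pi$ in Section 4.3 is Slepian's prolate matrix [13].
- Localized corrections that push a polynomial away from zero appear, with a different method, in the construction of flat Littlewood polynomials [14].

### 3.3 Motivating examples

The following two calculations are heuristic and only serve as a guide.

*A tone at frequency zero.* Here $\rho\approx f(0)^2$, and $f(0)$ is standard normal. The logarithmic divergence of $\mathbb E|f(\nu)|^{-2}$ is cut off at $|f|\approx1/m$, so $K\approx2\log m$. An error occurs when $|f(0)|$ is below about $(2\log m)^{-1/4}$.

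*A band of width $1/\Lambda$.* Now $\rho$ resembles an average of $d=m/\Lambda$ squared Gaussians, so an error has probability about $K^{-d/4}$. At an extra cost of only $e^{-O(d)}$, the filter can avoid all values below a negative power of $\Lambda$. This lowers $K$ from order $\log m$ to order $\log\Lambda$ and produces the iterated logarithm.

### 3.4 Relation between SIC and the trace condition

Let $H_n$ be the $n\times n$ lower triangular convolution matrix of the filter. Let $\Sigma_n$ be the covariance of $n$ consecutive inputs, and let $\tau$ be the normalized trace. The windowed trace expressions of [1] are
$$\Delta^n_{X\to Y}=\log\frac{\tau(H_n\Sigma_nH_n^\top)}{\tau(\Sigma_n)\tau(H_nH_n^\top)},\qquad\Delta^n_{Y\to X}=\log\frac{\tau(\Sigma_n)}{\tau(H_n\Sigma_nH_n^\top)\tau(H_n^{-1}H_n^{-\top})}.$$
The convergence theorem of [1] asserts that both tend to the spectral expressions; [2] states only the forward half. The backward half is false. The obstruction is the classical instability of finite sections of Toeplitz operators [15], and under the prior it is almost always present.

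**Theorem 1. (Separation from the trace method)** *With probability at least $1-Cm2^{-m/2}$, for every input spectrum,*
$$\lim_{n\to\infty}\Delta^n_{X\to Y}=\Delta^\infty_{X\to Y},\qquad\lim_{n\to\infty}\Delta^n_{Y\to X}=-\infty .$$
*On this event, choosing the larger trace expression is correct for all sufficiently large $n$.*

*Proof.* All but $m-1$ diagonal entries of $H_n\Sigma_nH_n^\top$ equal $Q$, and all but $m-1$ of those of $H_nH_n^\top$ equal $N$. This gives the first limit.

Let $c_k$ be the Taylor coefficients of $1/B(z)$, where $B(z)=m^{-1/2}\sum b_kz^k$. Then $\tau(H_n^{-1}H_n^{-\top})=\sum_{k<n}(1-k/n)c_k^2$. This tends to infinity if $B$ has a zero in the open unit disc.

It remains to bound the probability that there is no such zero. Put $q=m-1$ and $\mathbf a=(b_1,\dots,b_q)/b_0$. This vector has density $\Gamma(m/2)\pi^{-m/2}(1+|\mathbf a|^2)^{-m/2}$.

Up to a null set, the zero-free region $V$ is parametrized by partial autocorrelations $\alpha\in(-1,1)^q$, with Jacobian $\prod_k(1-\alpha_k)^{\lfloor k/2\rfloor}(1+\alpha_k)^{\lfloor(k-1)/2\rfloor}$ [16]. The first two factors integrate to $2$. For $k\ge3$, the $k$th factor integrates to
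$$\int_{-1}^1(1-\alpha^2)^{\lfloor(k-1)/2\rfloor}d\alpha\le\sqrt{2\pi/(k-2)}.$$
Stirling's formula now gives $\Gamma(m/2)\pi^{-m/2}\operatorname{vol}V\le Cm$. Hence $\mathbb P(\mathbf a\in V,|\mathbf a|>1)\le Cm2^{-m/2}$. Finally,
$$\mathbb P(|\mathbf a|\le1)\le\mathbb Ee^{-(b_1^2+\dots+b_q^2)/2}=2^{-q/2}.\qquad∎$$

## 4 Identifiability Results

In Sections 4.1 and 4.2 we put $t=(2\log m)^{-1/4}$.

### 4.1 Concentration of measure for the inverse filter

Although $\mathbb EJ=\infty$, the variable $J$ concentrates at $2\log m=t^{-4}$.

**Lemma 3.** $\mathbb P\big(\min|f|\le1/(m\log^2m)\big)\le C/\log m$.

*Proof.* By (T1) and a union bound, $\|f\|_\infty\le\log m$ outside an event of probability $O(1/m)$. Suppose this bound holds and $\min|f|\le s:=1/(m\log^2m)$. Then the set $\{|f|\le2s\}$ has measure at least $s/(2\pi m\log m)$. Its expected measure is at most $Cs^2$ by Lemma 1. Apply Markov's inequality. ∎

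**Lemma 4. (CoM for the inverse filter)** *With probability $1-O(t^2)$, we have $|N-1|<t$ and $|t^4J-1|<t$.*

*Proof.* For $N$ this is Chebyshev's inequality. For $J$, put
$$r_0=\frac1{m\log^3m},\qquad r_1=\frac{\log^2m}m,\qquad I=[m^{-1/2},\tfrac12-m^{-1/2}],\qquad J^*=2\int_I\varphi_{r_1}(f).$$
We use repeatedly that
$$\int_0^\infty \frac{e^{-\lambda v}}{v+r^2}\,dv=\log r^{-2}+O(1)\qquad(\tfrac12\le\lambda\le2,\ 0<r\le\tfrac12).\tag{4}$$

*Means.* On $I$, the principal variances of $f(\nu)$ are $\frac12+O(m^{-1/2})$. So $\mathbb E\varphi_r(f(\nu))=\log r^{-2}+O(1)$ for $r\in\{r_0,r_1\}$. By Lemma 1, frequencies outside $\pm I$ contribute $o(1)$ to $\mathbb EJ_{r_0}$. With $\ell=\log r_1^{-2}=2\log m-4\log\log m$, we obtain
$$\mathbb EJ^*=\ell+O(1),\qquad J_{r_0}\ge J^*,\qquad\mathbb E(J_{r_0}-J^*)=O(\log\log m).\tag{5}$$

For the variance of $J^*$, take $\nu,\nu'\in I$. Put $x=m(\nu'-\nu)$ and $E(\nu,\nu')=\mathbb E\,\varphi_{r_1}(f(\nu))\varphi_{r_1}(f(\nu'))$.

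*Pairs with $|x|\ge1$.* The covariance of $(f(\nu),f(\nu'))\in\mathbb R^4$ has eigenvalues in $[\frac{1-\kappa}2,\frac{1+\kappa}2]$, where $\kappa=\frac1{2|x|}+Cm^{-1/2}\le\frac23$. The joint density is thus at most $(1+C\kappa)\pi^{-2}e^{-(|z|^2+|z'|^2)/2}$. By (4), $E(\nu,\nu')\le(1+C\kappa)(\ell+C)^2$. The integral of $\kappa$ over these pairs is $O(m^{-1/2})$. They therefore contribute at most $\ell^2+C\ell$ to $\mathbb E(J^*)^2$.

*Pairs with $0<|x|<1$.* Write $Z_q=m^{-1/2}\sum b_kq(k/m)e^{-2\pi ik\nu}$ and $q_x(\theta)=(e^{-2\pi ix\theta}-1)/x$. Then $f(\nu)=Z_1$ and $f(\nu')=Z_1+xZ_{q_x}$. For $q,q'\in\{1,q_x\}$, Riemann approximation and summation by parts give
$$\mathbb EZ_q\overline{Z_{q'}}=\int_0^1q\,\overline{q'}+O(1/m),\qquad\mathbb EZ_qZ_{q'}=O(m^{-1/2}).$$
With $q_0(\theta)=-2\pi i\theta$, the Gram matrix of $1,q_x$ is continuous and nonsingular for $x\in[-1,1]$. So the real covariance of $(Z_1,Z_{q_x})$ has eigenvalues at least $c$. Given $f(\nu)$, the variable $f(\nu')$ therefore has density at most $C/x^2$. By (1),
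$$E(\nu,\nu')\le C\ell\min\{r_1^{-2},\ell x^{-2}\}.$$
These pairs contribute at most $C\ell^{3/2}/(mr_1)=o(1)$.

*Conclusion.* We have shown that $\operatorname{Var}J^*\le C\log m$. Outside the event of Lemma 3,
$$J^*\le J\le(1+\log^{-2}m)J_{r_0}.$$
Apply Chebyshev's inequality to $J^*$ and Markov's inequality to $J_{r_0}-J^*$, both at deviation $t^{-3}/4$. By (5), we get $|J-t^{-4}|<t^{-3}$ outside an event of probability $O((\log m)^{-1/2})=O(t^2)$. ∎

### 4.2 Arbitrary input spectra

A rule sees the exact value of $K$, so concentration alone does not give a lower bound for all rules. We will pair most filters on which SIC errs with other filters whose two expressions are exactly exchanged. We first describe the filters to be paired.

For $0\le u\le m/2$ define
$$F(u)=F_{\mathbf b}(u)=m^{-1/2}\sum_kb_ke^{-2\pi i\theta_ku}=U(u)+iV(u),\qquad z=F(0).$$
Then $|F(u)|=|f(u/m)|$ and $mJ=2\int_0^{m/2}|F|^{-2}$. The real part $U$ depends only on the symmetric part of $\mathbf b$ under $k\mapsto m-1-k$. The imaginary part $V$ depends only on the antisymmetric part. Hence $V$ is independent of $U$, and in particular of the standard normal variable $z$.

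Let $\mathbf e_1,\mathbf e_2$ be the unit vectors proportional to $(p(\theta_k))_k$ and $(\theta_kp(\theta_k))_k$. They are orthogonal, $F_{\mathbf e_1}$ is real, and $F_{\mathbf e_2}$ is purely imaginary with $F_{\mathbf e_2}(0)=0$. Moreover $F_{\mathbf e_1}(0)\to c_1>0$, and (2) gives $|F_{\mathbf e_j}(u)|\le C(1+u)^{-8}$. Put $x=\mathbf b\cdot\mathbf e_1$ and $y=\mathbf b\cdot\mathbf e_2$.

For fixed $0<\eta<\frac14$, let $G$ be the open set of $\mathbf b$ such that

- (a) $\eta t<|z|<(1-\eta)t$;
- (b) $|x|<1/\eta$ and $\eta<|y|<1/\eta$;
- (c) $|N-1|<t$ and $|t^4J-1|<t$;
- (d) $|U(u)-z|<t^{5/4}$ for $0\le u\le t^{3/4}$;
- (e) $|F(u)|>t^{7/8}(1+u)^{-2}$ for $t^{3/4}\le u\le m/2$.

**Lemma 5.** $\gamma(G)\ge(\sqrt{2/\pi}-C\eta-o(1))\,t$.

*Proof.* Condition (a) has probability $(1-2\eta+o(1))\sqrt{2/\pi}\,t$. Condition (c) fails with probability $o(t)$ by Lemma 4. So does the part of (e) with $u\ge m/2-1$, by Lemma 3.

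We treat the other conditions given $z$, uniformly in $|z|\le t$. Condition (b) fails with conditional probability at most $C\eta$.

The first three derivatives of $F$ have bounded conditional second moments. On an interval $I$ of length between $\frac12$ and $1$, we have $\sup_I|h|^2\le C\int_I(|h|^2+|h'|^2)$. So $\sup_I|F'|$ and $\sup_I|F''|$ also have bounded conditional second moments. As $U'(0)=0$, the left side of (d) is at most $t^{3/2}\sup_{[0,1]}|F''|$. Hence (d) fails with conditional probability $o(1)$.

For (e), fix a small $u_0>0$. On $[t^{3/4},u_0]$,
$$|V(u)|\ge u\big(|V'(0)|-u_0\sup_{[0,1]}|V''|\big).$$
The variable $V'(0)$ is centred Gaussian with variance tending to $\pi^2/3$. So the bracket exceeds $t^{1/8}$ outside conditional probability $C\sqrt{u_0}+o(1)$.

On $[u_0,m/2-1]$, the variables $U(u)$ and $V(u)$ are conditionally independent, with variances
$$\tfrac12(1+D(2u/m))-D(u/m)^2\qquad\text{and}\qquad\tfrac12(1-D(2u/m)).$$
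For $u\ge1$ both are at least $1/8$. On $[u_0,1]$ they converge uniformly to the positive continuous functions $\operatorname{Var}\cos(2\pi\theta u)$ and $\mathbb E\sin^2(2\pi\theta u)$, where $\theta$ is uniform on $[-\frac12,\frac12]$. Thus $F(u)$ has conditional density at most $C(u_0)$.

Partition $[u_0,m/2-1]$ into consecutive intervals $I_0,I_1,\dots$ of lengths between $\frac12$ and $1$. For small $s$, the event $\sup_{I_j}|F'|>s^{-1/3}$ has conditional probability at most $Cs^{2/3}$. Off this event, $\min_{I_j}|F|\le s$ forces $\{|F|\le2s\}\cap I_j$ to have measure at least $s^{4/3}$. The expected measure is at most $C(u_0)s^2$, so
$$\mathbb P\big(\min_{I_j}|F|\le s\,\big|\,z\big)\le C(u_0)s^{2/3}.$$
With $s=t^{7/8}(1+j/2)^{-2}$, the sum over $j$ is at most $C(u_0)t^{7/12}$. Let $m\to\infty$ and then $u_0\to0$. ∎

As input we take the AR(1) process with autocovariance $\alpha^{|k|}$. For fixed $m$, the quadratic form $Q=m^{-1}\sum\alpha^{|j-k|}b_jb_k$ tends to $z^2$ as $\alpha\uparrow1$. Choose $\alpha=\alpha_m<1$ so that $\sqrt\rho-|z|/\sqrt N$ and its gradient have size at most $1/m$ on the compact set $\{\frac12\le N\le2,\ |z|\ge1/m\}$.

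**Lemma 6. (Exchanging the two expressions)** *For this input, fixed $\eta$ and large $m$, there is a smooth injection $T:G\to\mathbb R^m\setminus G$ such that*
$$K(T\mathbf b)=K(\mathbf b),\qquad\rho(T\mathbf b)=\frac1{\rho(\mathbf b)K(\mathbf b)},$$
*and $\gamma(TA)\ge(1-o(1))\gamma(A)$ uniformly over Borel sets $A\subset G$.*

*Proof.* Implied constants may depend on $\eta$. Put $C_0=10/(c_1\eta^3)$. For $\mathbf b\in G$, let $\Omega(\mathbf b)$ be the rectangle of points $\mathbf b'=\mathbf b+\xi\mathbf e_1+\upsilon\mathbf e_2$ such that $z'=F_{\mathbf b'}(0)$ has the sign of $z$ and
$$\eta t/2\le|z'|\le2t/\eta,\qquad|\upsilon|\le2C_0t.$$
On this rectangle, $|\xi|\le3t/(c_1\eta)$.

*Derivatives.* For $u\le t^{3/4}$, condition (d) gives $\operatorname{Re}F_{\mathbf b'}(u)=z'+O(t^{5/4})$. For larger $u$, the perturbation is $O(t)(1+u)^{-8}$, which is negligible compared with the bound in (e). Hence, throughout the rectangle,
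$$|F_{\mathbf b'}(u)|\ge\tfrac14\eta t(1+u)^{-2}\qquad(0\le u\le m/2).$$
The derivatives of $mJ$ along $\mathbf e_1$ and $\mathbf e_2$ are therefore bounded in absolute value by
$$4\int_0^{m/2}|F_{\mathbf e_j}|\,|F_{\mathbf b'}|^{-3}=O(t^{-3}).$$
In particular, $t^4J=1+O(t)$ and $N=1+O(t)$ on $\Omega(\mathbf b)$.

Define $\Psi=(s,L)$ by $s=\sqrt\rho$ and $L=m\log K$. On $\Omega(\mathbf b)$, with $x,y$ denoting the coordinates of $\mathbf b$,
$$\begin{pmatrix}\partial_\xi s&\partial_\upsilon s\\ \partial_\xi L&\partial_\upsilon L\end{pmatrix}=\begin{pmatrix}c_1\operatorname{sgn}z+o(1)&O(1/m)\\ 2x+O(t)&2y+O(t)\end{pmatrix}.\tag{6}$$
Every average of such matrices is invertible. So $\Psi$ is injective on the rectangle.

*Construction.* By (6), changing $\xi$ changes $L$ by at most $9t/(c_1\eta^2)$, while $|\partial_\upsilon L|\ge\eta$. For each admissible $\xi$ there is therefore a unique $\upsilon(\xi)$ at which $L=L(\mathbf b)$. It is continuous in $\xi$ and satisfies $|\upsilon(\xi)|<C_0t$.

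Along this curve, $s$ runs from $(1+o(1))\eta t/2$ to $(1+o(1))2t/\eta$. The target value
$$s^*=K(\mathbf b)^{-1/2}/s(\mathbf b)=(1+O(t))\,t^2/|z|$$
lies strictly between these values, by (a). Let $T\mathbf b$ be the unique point of $\Omega(\mathbf b)$ at which $\Psi=(s^*,L(\mathbf b))$. It is an interior point and has the required $\rho$ and $K$. It violates (a), because $s^*\ge(1-o(1))t/(1-\eta)$.

*Injectivity.* Suppose $T\mathbf b=T\tilde{\mathbf b}$. Then $\mathbf b-\tilde{\mathbf b}$ lies in the span of $\mathbf e_1,\mathbf e_2$. The two values of $z$ have the same sign, and the two values of $y$ differ by less than $2C_0t$. So $\tilde{\mathbf b}\in\Omega(\mathbf b)$.

We have $\Psi\circ T=\sigma\circ\Psi$ for the involution $\sigma(s,L)=(e^{-L/2m}/s,L)$. Hence $\Psi(\mathbf b)=\Psi(\tilde{\mathbf b})$, and so $\mathbf b=\tilde{\mathbf b}$.

*Measure.* The inverse function theorem and uniqueness show that $T$ is smooth. It fixes the component orthogonal to $\mathbf e_1,\mathbf e_2$. By (6), the Jacobians of $\Psi$ at $\mathbf b$ and at $T\mathbf b$ have ratio $1+o(1)$. Thus
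$$|\det DT|=(1+o(1))\,s^*/s\ge1-o(1).$$
Finally $|T\mathbf b|^2-|\mathbf b|^2=O(t)$, so the Gaussian density changes by a factor $1+o(1)$. ∎

**Theorem 2. (Minimax error for arbitrary inputs)** *In the model of Sections 2.1 and 3.1, as $m\to\infty$,*
$$\mathcal R^*(m,\infty)\sim\mathcal R(m,\infty)\sim\sqrt{2/\pi}\,(2\log m)^{-1/4}.$$

*Proof.* An error of the SIC algorithm means that $Q\le\sqrt{N/J}$. By Lemma 4, outside an event of probability $O(t^2)$ this implies $Q\le(1+O(t))t^2$. Lemma 2 then gives $\mathcal R(m,\infty)\le(\sqrt{2/\pi}+o(1))t$.

Conversely, take any rule and the AR(1) input above. By (3) and Lemma 6,
$$\text{error}\ge\frac12\int_{G\cup TG}\chi\,d\gamma\ge\frac{1-o(1)}2\int_G(\chi+\chi\circ T)\,d\gamma=(1-o(1))\gamma(G).$$
Apply Lemma 5 and let $\eta\to0$. ∎

**Remark 1.** The lower bound uses a single input for each $m$. It therefore holds even for rules that are tuned to that input.

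### 4.3 Input spectra with bounded peak ratio

In this section $\Lambda$ is large and $d=m/\Lambda\ge\log\Lambda$. We must make $J$ of order $\log\Lambda$, however large $m$ is. This requires removing all very deep notches of $f$ at once, which we do with a small random correction.

Put $\delta=\Lambda^{-2}$ and $r=\Lambda^{-15}$. Let $c_0,\dots,c_{m-1}$ be independent and uniform on the square $[-1,1]+i[-1,1]$. Define $\mathbf w\in\mathbb R^m$ by
$$w_k=\delta\,p(\theta_k)\,m^{-1/2}\operatorname{Re}\sum_jc_je^{2\pi ijk/m}.$$
With $\Phi(\nu)=m^{-1}\sum_kp(\theta_k)e^{-2\pi ik\nu}$, we have
$$f_{\mathbf w}(\nu)=\frac\delta2\sum_j\big[c_j\Phi(\nu-j/m)+\bar c_j\Phi(\nu+j/m)\big].$$
By (2), $\|f_{\mathbf w}\|_\infty\le C\delta$, and hence $|\mathbf w|\le C\delta\sqrt m$.

For $0\le i<m$ let $I_i=[\frac im,\frac{i+1}m]$. Let $f_{\mathbf w,i}$ be the part of the sum in which $j$ is within cyclic distance $\Lambda^2$ of $i$ or of $-i$. Again by (2),
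$$|f_{\mathbf w}-f_{\mathbf w,i}|\le C\delta\Lambda^{-14}\le r\quad\text{on }I_i.\tag{7}$$
Define
$$M(\mathbf b)=\sum_i\int_{I_i}\mathbb E_{\mathbf w}\,\varphi_r(f_{\mathbf b}+f_{\mathbf w,i}).$$
Like $J_r$, this function is $r^{-3}m^{-1/2}$-Lipschitz.

**Lemma 7. (Removing the notches)** *If $\|f_{\mathbf b}\|_\infty\le\Lambda$, then*
$$\mathbb P_{\mathbf w}\big(J(\mathbf b+\mathbf w)\le20M(\mathbf b)\big)\ge\tfrac12e^{-d}.$$

*Proof.* The $w_k$ are uncorrelated, with variances $\delta^2p(\theta_k)^2/3$. At least $m/3$ consecutive indices have $p(\theta_k)=1$. The covariance calculation of Section 2.3, applied to this block, shows that the covariance of $f_{\mathbf w}(\nu)$ has determinant at least $c\delta^4\omega(\nu)^2$. By (T4), $f_{\mathbf b+\mathbf w}(\nu)$ has density at most $C\delta^{-2}/\omega(\nu)$.

Let $\mathcal B_i$ be the event $\min_{I_i}|f_{\mathbf b}+f_{\mathbf w,i}|\le2r$. By (7) and (T1), it forces the set $\{|f_{\mathbf b+\mathbf w}|\le4r\}\cap I_i$ to have measure at least $r/(4\pi m\Lambda)$. By Lemma 1, the expected measure of this set is at most $C\delta^{-2}r^2(\log\Lambda)/m$. Thus
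$$\mathbb P(\mathcal B_i)\le C\delta^{-2}r\Lambda\log\Lambda\le\Lambda^{-9}.$$

Each $f_{\mathbf w,i}$ involves $O(\Lambda^2)$ of the $c_j$, and each $c_j$ occurs for $O(\Lambda^2)$ values of $i$. So (T5) applies with $n=O(\Lambda^4)$ and $\epsilon=2\Lambda^{-9}$. The event $\mathcal A$ that no $\mathcal B_i$ occurs has probability at least $e^{-d}$, and $(1-\epsilon)^{-n}\le2$.

On $\mathcal A$, inequality (7) gives
$$|f_{\mathbf b+\mathbf w}|^{-2}\le4|f_{\mathbf b}+f_{\mathbf w,i}|^{-2}\le5\varphi_r(f_{\mathbf b}+f_{\mathbf w,i})\quad\text{on }I_i.$$
Applying the second part of (T5) on each interval yields $\mathbb E[J(\mathbf b+\mathbf w)\mid\mathcal A]\le10M(\mathbf b)$. Markov's inequality completes the proof. ∎

**Lemma 8. (A weak band and a small inverse energy)** *Let $B=[-\frac1{2\Lambda},\frac1{2\Lambda}]$, and compute $Q$ and $\rho$ with $S=\Lambda1_B$. Then*
$$\gamma\big(\rho<\tfrac12K^{-1/2},\ K<C\log\Lambda\big)\ge\exp\big(-\tfrac d4\log\log\Lambda-Cd\big).$$

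*Proof.* We have $Q=\mathbf b^\top\Pi\mathbf b/d$, where $\Pi_{jk}=\beta_{j-k}$ and $\beta_n=\int_Be^{2\pi in\nu}d\nu$. The eigenvalues $\mu_j$ of $\Pi$ lie in $[0,1]$ and sum to $d$. Since $\sum_n\beta_n^2=1/\Lambda$ and $|\beta_n|\le\min\{1/\Lambda,1/|n|\}$,
$$\sum_j\mu_j(1-\mu_j)=\sum_{n\in\mathbb Z}\min\{|n|,m\}\beta_n^2\le C\log d .$$
Put $a=C_1\sqrt{\log\Lambda}$, with $C_1$ to be chosen below. We take $\Lambda$ large in terms of $C_1$. Since $d\ge\log\Lambda$, the last sum is then at most $d/a$.

*Step 1: attenuating the band.* Let $\gamma_a$ be the centred Gaussian law with covariance $(I+a\Pi)^{-1}$, and let $\mathbb E_a$ denote its expectation. For $\mu\in[0,1]$,
$$\log(1+a\mu)\le\mu\log(1+a)+a\mu(1-\mu),\qquad\frac\mu{1+a\mu}\le\frac\mu a+\mu(1-\mu).$$
Consequently
$$\frac{d\gamma}{d\gamma_a}\ge\det(I+a\Pi)^{-1/2}\ge(e(1+a))^{-d/2},\qquad\mathbb E_aQ\le\frac2a.\tag{8}$$
The mean and variance of $N$ also give $\mathbb E_a|N-1|\le a/\Lambda+\sqrt{2/m}$.

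The covariance is at least $I/(1+a)$, so under $\gamma_a$ the variable $f(\nu)$ has density at most $Ca/\omega(\nu)$.

The covariance is also at least $I-a\Pi$. For $\|\nu\|\ge\Lambda^{-1/2}$ and $\mathbf v=(m^{-1/2}e^{2\pi ik\nu})_k$,
$$\mathbf v^*\Pi\mathbf v=m\int_BD(\nu-\nu')^2d\nu'\le\frac1{\Lambda m\|\nu\|^2}\le\frac1m.$$
At such frequencies, passing from $\gamma$ to $\gamma_a$ lowers the variance of $f(\nu)$ in any real direction by at most $a/m$. If also $\omega(\nu)=1$, the density is therefore at most an absolute constant.

The remaining frequencies have measure $O(\Lambda^{-1/2})$. Density bounds are unaffected by adding the independent term $f_{\mathbf w,i}$. Lemma 1 thus gives $\mathbb E_aM\le C\log\Lambda$, with $C$ independent of $C_1$.

*Step 2: bounding the transfer function.* Let $W=\{\|f\|_\infty\le\Lambda\}$. Apply (T3), with $u=\Lambda/4$, to the real and imaginary parts of $f$ at the $16m$ points of (T1). This gives
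$$\gamma_a(W)\ge(1-e^{-\Lambda^2/32})^{32m}\ge\exp(-me^{-\Lambda}).$$
The functions $M$, $\sqrt Q$ and $|\sqrt N-1|$ are all $\Lambda^{45}m^{-1/2}$-Lipschitz. By (T2), conditioning on $W$ raises their means by at most $\sqrt2\Lambda^{45}e^{-\Lambda/2}\le1/\Lambda$. Markov's inequality now gives a set $E\subset W$ with $\gamma_a(E)\ge\frac12e^{-d}$ on which
$$M\le C\log\Lambda,\qquad\sqrt Q\le16/\sqrt a,\qquad|\sqrt N-1|\le\tfrac14 .$$

*Step 3: adding the correction.* Let $\mathbf b\in E$. By Lemma 7, with probability at least $\frac12e^{-d}$ the vector $\mathbf b+\mathbf w$ satisfies
$$J\le C_2\log\Lambda,\qquad\sqrt Q\le17/\sqrt a,\qquad\tfrac14\le N\le4,$$
where $C_2$ does not depend on $C_1$. Choose $C_1$ so large that these inequalities imply $\rho^2K=Q^2J/N<\frac14$. Then $\mathbf b+\mathbf w$ belongs to the event $\mathcal E_0$ in the statement.

The density of $\gamma_a$ at $\mathbf b+\mathbf w$ is at least $e^{-Ca\delta m}\ge e^{-d}$ times its density at $\mathbf b$. Translate by $\mathbf w$ and then average over $\mathbf w$ to obtain
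$$\gamma_a(\mathcal E_0)\ge e^{-d}\int_E\mathbb P_{\mathbf w}(\mathbf b+\mathbf w\in\mathcal E_0)\,d\gamma_a(\mathbf b)\ge\tfrac14e^{-3d}.$$
Together with (8), this proves the lemma. ∎

**Theorem 3. (Minimax error exponent for bounded peak ratio)** *In the model of Sections 2.1 and 3.1, there are absolute constants $C,\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and $m\ge\Lambda\log\Lambda$,*
$$e^{-\frac m{4\Lambda}(\log\log\Lambda+C)}\le\mathcal R^*(m,\Lambda)\le\mathcal R(m,\Lambda)\le e^{-\frac m{4\Lambda}(\log\log\Lambda-C)}.$$

*Proof. Upper bound.* Both principal variances of $f(\nu)$ are at most $1$, so $\mathbb P(|f(\nu)|^2\le v)\ge cv$ for $v\le1$. With $s=\Lambda^{-1/12}$, this gives
$$\mathbb EJ_s\ge c\int_0^1\frac{v\,dv}{(v+s^2)^2}\ge c\log\Lambda .$$
Apply (T2) to $J_s$, which is at most $J$, and use the usual chi-square tail bounds for $N$. Outside an event of probability $3e^{-cd\sqrt\Lambda}$,
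$$J\ge c\log\Lambda\qquad\text{and}\qquad\tfrac12\le N\le2.\tag{9}$$
When (9) holds, an error requires $Q\le C/\sqrt{\log\Lambda}$. By Lemma 2,
$$\mathcal R(m,\Lambda)\le(C/\sqrt{\log\Lambda})^{d/2}+3e^{-cd\sqrt\Lambda},$$
which is the asserted bound.

*Lower bound.* By (9), the probability that $K\le4$ is negligible compared with the bound of Lemma 8.

Convolve $\Lambda1_B$ with a Poisson kernel. The result $S_0$ is an input spectrum with $\max S_0\le\Lambda$. Its ratio $\rho_0$ converges pointwise to that of $\Lambda1_B$ as the kernel narrows. By Fatou's lemma, for a sufficiently narrow kernel the event
$$\mathcal E=\{\rho_0<\tfrac12K^{-1/2},\ 4<K<C\log\Lambda\}$$
has probability at least $\exp(-\frac d4\log\log\Lambda-Cd)$.

Now take $S_\theta=(1-\theta)S_0+\theta$, with $\theta$ uniform on $[0,1]$ and independent of $\mathbf b$. Each $S_\theta$ is an input spectrum with peak ratio at most $\Lambda$.

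Given $\mathbf b\in\mathcal E$, the value of $K$ is fixed, and $\rho=(1-\theta)\rho_0+\theta$ is uniform on $[\rho_0,1]$. With $\kappa=K^{-1/2}$, it has density at least $1$ on $[\kappa/2,2\kappa]$. For any rule, (3) gives
$$\int_{\kappa/2}^{2\kappa}\chi(\rho,K)\,d\rho=\int_{\kappa/2}^\kappa\Big[\chi(\rho,K)+\frac{\kappa^2}{\rho^2}\chi\Big(\frac{\kappa^2}\rho,K\Big)\Big]d\rho\ge\kappa .$$
So for some $\theta$, the error at $S_\theta$ is at least $c(\log\Lambda)^{-1/2}\gamma(\mathcal E)$. Since $d\ge\log\Lambda$, the prefactor is absorbed into $e^{-Cd}$. ∎

**Remark 2.** Theorem 2 in the arXiv version of [9] states that $|\rho-1|\le8\varepsilon\Lambda$ outside an event of probability $2e^{-m^3\varepsilon^2}$. This cannot hold as stated. For fixed large $\Lambda$, the event $\mathcal E$ has probability at least $e^{-O(m)}$, and on it $\rho_0<\frac14$. The consistency conclusion of [9] for Gaussian coefficients is unaffected, since it follows from our Theorem 2.

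## 5 Discussion and Outlook

For rotation invariant FIR filters, we have determined how far the guarantee of [1] can be improved. Consistency needs no bound on the peak of the input spectrum. With a bound $\Lambda$ in the range of Theorem 3, the true error exponent is asymptotically $m\log\log\Lambda/(4\Lambda)$ as $\Lambda$ grows. Without a bound, a small worst-case error $\varepsilon$ requires $\log m\ge(2/\pi^2-o(1))\varepsilon^{-4}$. At $m=10^6$, the leading term in Theorem 2 is still about $0.35$.

The lower bounds concern rules that see only the two spectral expressions. The full data contain more information. For example, almost surely only one of $S_{yy}/S_{xx}$ and $S_{xx}/S_{yy}$ is a trigonometric polynomial. The trace method in Theorem 1 also uses the phase of the filter. What our results measure is the cost of reducing the data to the two statistics of SIC.

We have not treated estimated spectra, additive noise or feedback filters. The transition between Theorems 2 and 3, where $m/\Lambda$ is smaller than $\log\Lambda$, also remains open.
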